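# The Cost in Oracle Calls and Rounds of Active Learning over Convex Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based active learners access their function class through a least-squares oracle. Aiyer, Ganju, Sridharan and Sriraman proposed such a learner for convex classes of finite pseudo-dimension $d$. They assume Massart noise, and that the best fit on every region has the Bayes sign and a margin. Like its realizable predecessors, their learner computes a confidence interval at every unlabeled point, so its number of oracle calls grows at least like $1/\epsilon$ for excess risk $\epsilon$.

We show how far this cost can be reduced under the same assumptions, for an exact oracle with real-valued targets. After $2d+1$ calls, a learner can select a set of labels of size polylogarithmic in $1/\epsilon$ and fit them with $O(\log(1/\epsilon))$ further calls. Conversely, for fixed $d$ and $\epsilon\to0$, a learner that makes at most $(d-1)/50$ calls before its last label request needs $\Omega(1/\epsilon)$ labels.

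Our main result concerns calls made in parallel. Suppose the learner has $K\ge(2d)^C$ calls and $K^C\le1/\epsilon\le e^{d/\log K}$, for an absolute constant $C$. At constant margins, the number of rounds necessary and sufficient for learning with $\mathrm{poly}(d,\log(1/\epsilon))$ labels is
$$\Theta\Big(\big(d\log^2(1/\epsilon)/\log K\big)^{1/3}\Big).$$
Both lower bounds hold for randomized learners on realizable instances.

## 1 Introduction

Reductions from classification to regression are attractive because least squares can often be solved when minimizing the zero-one loss cannot. In active learning, regression also decides which labels to request. The learner computes the range of plausible predictions at each incoming point and queries when that range contains $1/2$.

This saves labels but solves many regression problems. For realizable convex classes, the algorithm of Zhu and Nowak [15] makes $\tilde O(\theta d/(\epsilon\gamma))$ oracle calls, where $\theta$ is the disagreement coefficient and $\gamma$ is the margin parameter. Aiyer et al. [1] replace realizability by a condition on the best fit in each region. They keep the pointwise confidence intervals, and they also measure computation in oracle calls. This leads us to ask: *under their assumptions, how many regression problems must an active learner solve, and how many must be solved one after another?*

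Theorem 3.1 shows that, as $\epsilon\to0$, selecting the labels takes $\Theta(d)$ calls. Theorem 3.2 determines the number of rounds up to a constant factor, in the range stated in the abstract. With a sufficiently small constant fraction of that many rounds, more than $\epsilon^{-0.9}$ labels are needed.

The exponent $1/3$ comes from one geometric fact. If a round of random calls discovers only $m$ new dimensions of the class, then a measure of the undiscovered part shrinks by a factor of about $1-1/\sqrt m$. Our lower bound constructs a polytope on which no choice of weights and targets makes faster progress.

### 1.1 Related Work

Regression oracles were used for active learning under realizability in [10, 15]. Our assumptions come from [1], as does the idea of fitting each epoch separately and combining the fits. A later version [9] proves a label bound of order $\tilde O(d\theta/(\alpha\gamma)^2)$, where $\alpha\gamma$ is the margin of the best fits. Our label bound has $d$ in place of $\theta$, which is its worst-case order for these classes. We also use more unlabeled data. Our improvement is in the use of the oracle.

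For contextual bandits, logarithmically many offline regression calls suffice for optimal worst-case regret [14]. Lower bounds on oracle calls in online classification appear in [2, 3]. As in those lower bounds, our learner knows the class only through the oracle.

Hiding random directions so that they are discovered in sequence goes back to Nemirovski's lower bound for parallel convex optimization [12], where $d^{1/3}$ also appears (see [5] for its improvement). Our oracle solves a global constrained problem in a metric chosen by the learner, so we need a different construction and the distributional identity behind Lemma 4.6. Our potential function is inspired by the use of mean width in convex body chasing [6]. Selecting labels by leverage appears in [7].

## 2 Learning Framework

| Symbol | Meaning |
|---|---|
| $d$ | bound on the pseudo-dimension of $\mathcal F$ |
| $N,K,T$ | budgets for labels, oracle calls and rounds |
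| $V$ | linear span of $\mathcal F-\mathcal F$ |
| $\Vert v\Vert_S^2$ | $\sum_{x\in S}v(x)^2$, for a list $S$ of inputs |
| $a_+,\ a_-$ | $\max(a,0)$ and $\max(-a,0)$ |

Table 1: **Notation.**

### 2.1 Problem Setting

Examples $(x,y)\in\mathcal X\times\{0,1\}$ arrive i.i.d., and the learner sees $y$ only if it requests it. Write $\mathcal D$ for the law of $x$ and $\eta(x)=\mathbb P[y=1\mid x]$. A function $f:\mathcal X\to[0,1]$ induces the classifier $h_f=\mathbb 1\{f>1/2\}$. A learner *succeeds* if, with probability at least $2/3$, its classifier has error at most $\epsilon$ above that of $h_\eta$. Throughout, $\epsilon<1/10$.

### 2.2 Reducing Classification to Regression

We use the assumptions of [1], with $d\ge1$, $\gamma\in(0,1/2]$ and $\alpha\in(0,1]$ known to the learner.

**Assumption 2.1 (Convexity).** *The class $\mathcal F$ of measurable functions $\mathcal X\to[0,1]$ is closed and convex, with $\mathrm{Pdim}(\mathcal F)\le d$.*

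**Assumption 2.2 (Massart noise).** *Almost surely, $|\eta(x)-1/2|\ge\gamma$.*

**Assumption 2.3 (Expressivity).** *For every region $X\subseteq\mathcal X$ of positive mass, every minimizer $\tilde f$ of $\mathbb E[(f(x)-y)^2\mid x\in X]$ over $\mathcal F$ satisfies $h_{\tilde f}=h_\eta$ and $|\tilde f-1/2|\ge\alpha|\eta-1/2|$ almost everywhere on $X$.*

This is Assumption 2.8 of [1], with the squared loss applied to $f$, as it is in their analysis. Our lower bounds use only *realizable instances*, by which we mean that Assumption 2.1 holds, $\eta\in\mathcal F$ and $\gamma=1/5$. These satisfy Assumption 2.3 with $\alpha=1$.

**Lemma 2.4.** *If $\mathcal F$ is convex, then $\mathrm{Pdim}(\mathcal F)=\dim V$.*

*Proof.* The inequality $\mathrm{Pdim}(\mathcal F)\le\dim V$ is standard [13]. Conversely, let $f_0,\dots,f_j\in\mathcal F$ be affinely independent. There are $j$ inputs on which their restrictions remain affinely independent. The restriction of $\mathcal F$ to these inputs then has an interior point in $\mathbb R^j$, and the coordinates of that point witness shattering. □

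### 2.3 Counting Calls and Rounds

**Offline Regression Oracle:** Given finitely many triples $(w,x,y)$ with $w\ge0$ and $y\in\mathbb R$, the oracle returns a minimizer of $\sum w(f(x)-y)^2$ over $\mathcal F$. The learner may evaluate the returned function anywhere for free and has no other access to $\mathcal F$. It must succeed for every fixed tie-breaking rule.

A *round* is a batch of calls chosen before any of their answers is seen. A *selection call* is one made before the last label request. Budgets hold in every run. Our lower bounds charge only for selection calls and remain true if $\mathcal F$ is revealed in full afterwards.

## 3 Selective Sampling with Few Oracle Calls

### 3.1 Algorithm Overview

The algorithm first explores the class on unlabeled data and finds a subspace $\widehat V\subseteq V$. It then selects labels using the leverage
$$\mathrm{lev}_{\widehat V,S}(x)=\sup\{v(x)^2:\ v\in\widehat V,\ \|v\|_S\le1\},$$
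which is computed by linear algebra, without the oracle.

Set $M=\lceil\log_2(100/\epsilon)\rceil$. Let $k$ be the least positive integer with $k\ge64dB/(\alpha\gamma)^2$, where $B=4\log(50M(3k)^d)+2$. Put
$$s=\frac{(\alpha\gamma)^2}{16B},\qquad \beta=\frac{\alpha\gamma}{4\sqrt k},\qquad u=\lceil10^4dMk/\epsilon\rceil .$$

**Algorithm 1: Explore, then sample in epochs**

1. Draw a list $U$ of $u$ unlabeled points. Obtain some $f_0\in\mathcal F$ with one call. Set $\widehat V=\{0\}$ and fix any $\tau\in(0,1]$.
2. Explore in one of the two ways below. Here $\Pi$ is the projection of $\mathbb R^u$ onto the orthogonal complement of $\widehat V|_U$ at the start of the round. To *probe* $v\in\mathbb R^u$, call the oracle on $U$ with unit weights and targets $f_0|_U+v$, and add its answer minus $f_0$ to $\widehat V$.
   - *Sequential:* in each of $d$ rounds, draw a standard Gaussian $g$ and probe $\pm\tau\Pi g$.
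   - *Parallel:* in each of $R$ rounds, probe $\tau\Pi g$ for $q$ independent standard Gaussians $g$.
3. Set $X_1=\mathcal X$. For $j=1,\dots,M$, request the labels of the next $k$ stream points in $X_j$. Call this list $S_j$ and set
$$X_{j+1}=\{x\in X_j:\ \mathrm{lev}_{\widehat V,S_j}(x)>s\}.$$
End the loop if an epoch is not complete after $\lceil100Mk/\epsilon\rceil$ stream points.
4. In one round, compute the least-squares fit $\hat f_j\in\mathcal F$ for each completed epoch. Predict with $h_{\hat f_j}$ on $X_j\setminus X_{j+1}$, and predict $1$ elsewhere.

The algorithm reads $\tilde O(d^3/((\alpha\gamma)^2\epsilon))$ unlabeled points. Its number of label requests is at most
$$N_0:=Mk=O\Big(\frac{d^2}{(\alpha\gamma)^2}\log\frac1\epsilon\cdot\log\frac{d\log(1/\epsilon)}{\alpha\gamma}\Big).$$
We call $\widehat V$ *accurate* if every element of $\mathcal F-\mathcal F$ is within $\|\cdot\|_U$-distance $\beta$ of it.

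If the functions in $\mathcal F$ take values in $(0,1)$, an oracle for binary labels is enough. A small $\tau$ then keeps all targets in $[0,1]$ with probability $0.99$, and such a target is simulated by two weighted copies of the point with labels $0$ and $1$.

### 3.2 Overview of the Lower Bound

Let $\mathcal D$ be uniform on $[n]$, where $n=\lfloor1/(3\epsilon)\rfloor$. Given budgets $K,T\ge1$ and an integer $m\ge1$, put
$$L=50T,\qquad\lambda=\sqrt{2\log(80KL)},\qquad\rho=1+\frac{20\lambda}{\sqrt m},\qquad\sigma_l=\frac{35}{m}\sqrt{\frac Kn}\,\rho^{L-l}.\tag{1}$$
Draw a uniform point $z\in[n]$ and independent standard Gaussian matrices $G_1,\dots,G_L\in\mathbb R^{n\times m}$, which we call *levels*.

Let $O$ be the set of $t=(t_1,\dots,t_L,t_*)\in([0,1]^m)^L\times[0,1]$ in which every coordinate of each block is at most every coordinate of the preceding block. The class is $\mathcal F=\{f_t:t\in O\}$, where
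$$f_t=\frac14+\sum_{l=1}^L\sigma_lG_lt_l+\frac{t_*}{2}\,\mathbb 1_{\{z\}}.\tag{2}$$

The learner needs a label at $z$, but $z$ stands out only in answers with $t_*>0$. Raising any coordinate beyond level $j$ forces all $m$ coordinates of level $j$ up, including those that worsen the fit. To first order, this costs about $m\sigma_j/\sqrt{2\pi}$ times the norm of the residual, while the next level gains about $m\sigma_{j+1}/\sqrt{2\pi}$ times that norm. Both quantities have relative fluctuations of order $1/\sqrt m$, which the ratio $\rho$ absorbs. Each round therefore reveals only a constant number of levels on average.

### 3.3 Analysis

**Theorem 3.1 (Calls).**

*(a) Under Assumptions 2.1–2.3, Algorithm 1 with sequential exploration succeeds with at most $N_0$ labels. It makes $2d+1$ selection calls and at most $M$ further calls.*

*(b) For each $d\ge51$ there is $c_d>0$ such that the following holds for all sufficiently small $\epsilon$. A learner that succeeds on all realizable instances with at most $(d-1)/50$ selection calls needs at least $c_d/\epsilon$ labels.*

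*Proof.* (a) By Lemma 4.5, $\widehat V$ is almost surely accurate. We show that, for either kind of exploration, the probability that $\widehat V$ is accurate and the excess risk exceeds $\epsilon$ is at most $1/10$.

For the analysis, let every epoch whose region has positive mass run to completion. Call epoch $j$ *heavy* if $\mathcal D(X_j)>\epsilon/2$, and let $\tilde f_j$ be a population best fit on $X_j$. Call $x$ *covered* if $|v(x)|\le\|v\|_U$ for all $v\in V$. We exclude five events, each of probability at most $1/50$.

- The uncovered points have mass above $\epsilon/(100Mk)$. Their expected mass is at most $2d/u$ by Lemma 4.1.
- Their mass is at most $\epsilon/(100Mk)$, yet a heavy epoch samples one of them. This is a union bound over $Mk$ points.
- $\mathcal D(X_{M+1})>\epsilon/2$. Since $k\ge4d/s$, Lemma 4.1 gives $\mathbb E\,\mathcal D(X_{M+1})\le2^{-M}$.
- A heavy epoch exceeds its time limit. Its expected length is at most $2k/\epsilon$.
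- Some epoch has $\|\hat f_j-\tilde f_j\|_{S_j}^2>B$. This is Lemma 4.2.

Let $j$ be heavy and let $x\in X_j\setminus X_{j+1}$ be covered. Choose $v\in\widehat V$ with $\|\hat f_j-\tilde f_j-v\|_U\le\beta$. All points of $S_j$ are covered, so $\|v\|_{S_j}\le\sqrt B+\beta\sqrt k\le2\sqrt B$. Hence
$$|\hat f_j(x)-\tilde f_j(x)|\le2\sqrt{sB}+\beta<\alpha\gamma .$$
By Assumptions 2.2 and 2.3, almost every such $x$ receives its Bayes label. The remaining points are uncovered or lie in the first region of mass at most $\epsilon/2$. Their total mass is at most $\epsilon$.

(b) Apply Lemma 4.8 with $m=1$ and $K=T=\lfloor(d-1)/50\rfloor$, placing each call in its own round. Then $Lm+1\le d$, and $KL\rho^{2L}$ depends only on $d$. Success therefore requires $N+d+\log n\ge c'_d\,n$ for some $c_d'>0$. □

**Theorem 3.2 (Rounds).** *There are absolute constants $c,C>0$ with the following property. Suppose $K\ge(2d)^C$ and $K^C\le1/\epsilon\le e^{d/\log K}$, and put*
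$$T^*=\Big(\frac{d\log^2(1/\epsilon)}{\log K}\Big)^{1/3}.$$

*(a) Under Assumptions 2.1–2.3 with $\alpha\gamma\ge\epsilon$, Algorithm 1 with parallel exploration succeeds using at most $N_0$ labels, $K$ calls and $CT^*$ rounds in total.*

*(b) A learner that succeeds on all realizable instances with at most $K$ selection calls, made in at most $cT^*$ rounds, needs more than $\epsilon^{-0.9}$ labels.*

*Proof.* Write $\Lambda=\log(1/\epsilon)$. The hypotheses give $\Lambda\le T^*\le d/\log K$.

(a) Take $q=\lfloor\sqrt K\rfloor$. Both $d$ and $1/(\alpha\gamma)$ are at most $1/\epsilon$, so $\log(28ud/\beta^2)=O(\Lambda)$. By Lemma 4.5, $R=O(T^*)$ rounds make $\widehat V$ accurate with probability $9/10$. The proof of Theorem 3.1(a) then gives excess risk at most $\epsilon$ with probability $4/5$. There are $R+2$ rounds and at most $1+qR+M=O(d\sqrt K)$ calls, which is at most $K$ for large $C$.

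(b) Take $T=\lfloor cT^*\rfloor$ and $m=\lfloor(d-1)/L\rfloor$. We choose $c$ small and then $C$ large, so that $T\ge1$. We have $\lambda^2=O(\log K)$ and
$$m\ge\frac d{4L}\ge\frac{\log K}{200c}\ge16\lambda^2 .$$
Moreover,
$$\rho^{2L}\le\exp\big(80\lambda\sqrt{L^3/d}\big)\le\exp\big(O(c^{3/2})\Lambda\big)\le\epsilon^{-0.05},$$
and $KL\le K^2\le\epsilon^{-0.02}$. If $N\le\epsilon^{-0.9}$, then
$$(N+Lm+\log n)\,KL\rho^{2L}\le3\epsilon^{-0.97}.$$
For large $C$ this is at most $c_0n$, and Lemma 4.8 rules out success. □

When $1/\epsilon>e^{d/\log K}$, the proof of (b) applies with $d/\log K$ in place of $T^*$. Sequential exploration uses $d+2$ rounds in total, so the gap in that range is a factor $O(\log K)$. We do not determine the optimal number of calls, as opposed to rounds, when $1/\epsilon$ is only polynomial in $d$.

## 4 Intermediate Lemmas

### 4.1 Concentration Lemmas

The first two lemmas are standard. They follow the arguments of [8] and [11], respectively.

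**Lemma 4.1.** *Let $A$ be a function space of dimension at most $d$. Let $S$ consist of $k$ i.i.d. points, and let $x$ be another independent draw. For $0<s\le1$, we have $\mathbb P[\mathrm{lev}_{A,S}(x)>s]\le2d/(sk)$.*

*Proof.* Consider the orthogonal projection of $\mathbb R^{k+1}$ onto the restriction of $A$ to all $k+1$ points. If the leverage exceeds $s$, the diagonal entry at $x$ exceeds $s/(1+s)\ge s/2$. The diagonal entries are exchangeable and sum to at most $d$. Apply Markov's inequality. □

**Lemma 4.2.** *Under Assumption 2.1, let $\hat f$ be a least-squares fit on $k$ i.i.d. examples $S$, and let $\tilde f$ be a population best fit. With probability at least $1-\delta$,*
$$\|\hat f-\tilde f\|_S^2\le4\log((3k)^d/\delta)+2.$$

*Proof.* Put $\xi=y-\tilde f(x)$ and $\Delta=f(x)-\tilde f(x)$, and let $Z(f)=\sum_S(\xi\Delta-\Delta^2/2)$. First-order optimality gives $\mathbb E[\xi\Delta]\le0$ for every $f\in\mathcal F$, and $Z(\hat f)\ge\|\hat f-\tilde f\|_S^2/2$.

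Since $e^{a-a^2}\le1+a$ for $|a|\le1/2$, we have $\mathbb E\,e^{\xi\Delta/2-\Delta^2/4}\le1$, and hence $\mathbb E\,e^{Z(f)/2}\le1$. By Lemma 2.4, $\mathcal F$ has a $1/k$-net in the supremum norm of size at most $(3k)^d$. With probability $1-\delta$, we have $Z\le2\log((3k)^d/\delta)$ on the net. Moving to the nearest net point changes $Z$ by at most $1$. □

### 4.2 Exploration Lemmas

Fix $U$ and $f_0$, and let $Q=\{(f-f_0)|_U:f\in\mathcal F\}$. This compact convex set contains $0$ and spans at most $d$ dimensions. Define
$$\Phi(v)=\max_{x\in Q}\Big(\langle v,x\rangle-\tfrac12\|x\|^2\Big).$$
The maximizer $P(v)$ is the projection of $v$ onto $Q$, which is what the probe $v$ returns on $U$. The function $\Phi$ is convex and nonnegative. Since $x/a\in Q$ for $x\in Q$ and $a\ge1$, it also satisfies $\Phi(av)\le a^2\Phi(v)$ for $a\ge1$.

For a subspace $A\subseteq\mathbb R^u$, let $v_A$ be $\tau$ times a standard Gaussian on $A^\perp$. Our potential is
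$$W(A)=\mathbb E\,\Phi(v_A).$$

**Lemma 4.3.** *There is an absolute constant $C_1$ such that $(\mathbb E\,\Phi(v_A)^4)^{1/4}\le C_1W(A)$.*

*Proof.* The set $D=\{v:\Phi(v),\Phi(-v)\le8W(A)\}$ is symmetric and convex, and has probability at least $3/4$. Borell's lemma [4] states that, for such a set under a centered Gaussian law, the complement of $aD$ has probability at most $3^{-(a+1)/2}$ for $a\ge1$. On $aD$ we have $\Phi\le8a^2W(A)$. Integrate the tail. □

**Lemma 4.4 (Contraction).** *Let $A\subseteq A'$ be subspaces with $\dim A'-\dim A=m$, and let $p=\mathbb P[P(v_A)\notin A']$. Then $W(A')\le W(A)$, and for $0\le a\le1/2$,*
$$W(A')\le\Big(1-\frac a2+C_1e^{ma^2/2}p^{1/4}\Big)W(A).$$

*Proof.* Write $v_A=v_1+v_2$, with independent components $v_1\in A'\cap A^\perp$ and $v_2\in A'^\perp$. Let $b=\sqrt{1-a}\le1-a/2$ and $v'=bv_1+v_2$. By Jensen's inequality,
$$W(A')=\mathbb E\,\Phi(v_2)\le\mathbb E\,\Phi(v').$$
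The case $a=0$ is the first claim.

Define $\Psi$ in the same way as $\Phi$, with $Q\cap A'$ in place of $Q$. Since $v_2\perp A'$, we have $\Psi(v_1)\le\Phi(v_A)$. For the same reason, $\Phi(v')=\Psi(bv_1)$ whenever $P(v')\in A'$. Convexity and $\Psi(0)=0$ give $\Psi(bv_1)\le b\Psi(v_1)$. Therefore
$$\mathbb E\,\Phi(v')\le bW(A)+\mathbb E\big[\Phi(v')\,\mathbb 1\{P(v')\notin A'\}\big].$$
Only $m$ Gaussian coordinates were rescaled. The likelihood ratio of $v'$ with respect to $v_A$ thus has second moment $(1-a^2)^{-m/2}\le e^{ma^2}$. By Hölder's inequality with exponents $2,4,4$ and Lemma 4.3, the last term is at most $e^{ma^2/2}\,C_1W(A)\,p^{1/4}$. □

**Lemma 4.5.** *Sequential exploration makes $\widehat V$ accurate almost surely. Parallel exploration does so with probability at least $9/10$, provided that $q\ge C_2d^8$ for an absolute constant $C_2$, and*
$$R\ge\max\big\{32\Lambda',\ 16(d\Lambda'^2/\log q)^{1/3}\big\},\qquad\Lambda'=\log(28ud/\beta^2).$$

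*Proof.* Let $A=\widehat V|_U$. If $Q\not\subseteq A$, then almost surely some $x\in Q$ has $\langle v_A,x\rangle\ne0$. Hence $\Phi(v_A)>0$ or $\Phi(-v_A)>0$, and the corresponding answer lies outside $A$. After $d$ sequential rounds we have $Q\subseteq A$.

For parallel exploration, let $m$ and $p$ be the quantities of Lemma 4.4 for the subspaces before and after a round. Among $q+1$ vectors in a $d$-dimensional space, at most $d$ lie outside the span of the others. By exchangeability, $\mathbb Ep\le d/q$. Two applications of Markov's inequality show that, with probability at least $1-4d/\sqrt q\ge9/10$, at most $R/4$ rounds have $p>q^{-1/2}$. Fewer than $R/2$ rounds have $m>2d/R$.

At least $R/4$ rounds remain. For these, take
$$a=\min\Big\{\frac12,\sqrt{\frac{R\log q}{16d}}\Big\}\ge\frac1{4\sqrt d}.$$
Then $C_1e^{ma^2/2}p^{1/4}\le C_1q^{-1/16}\le a/4$, so each such round multiplies $W$ by at most $1-a/4$. No round increases $W$. Initially $W\le\tau^2d/2$, because $\Phi(v)$ is at most half the squared norm of the projection of $v$ onto the span of $Q$. The final subspace therefore satisfies
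$$W(A)\le\tfrac12\tau^2d\,e^{-Ra/16}\le\tfrac12\tau^2d\,e^{-\Lambda'}.$$

Let $x\in Q$ have distance $b$ from $A$, and note that $\|x\|^2\le u$. With probability at least $1/7$ we have $\langle v_A,x\rangle\ge\tau b$. In that case the point $(\tau b/u)x\in Q$ shows that $\Phi(v_A)\ge\tau^2b^2/(2u)$. Thus $b^2\le7ud\,e^{-\Lambda'}=\beta^2/4$. Differences of two elements of $Q$ are therefore within $\beta$ of $A$. □

### 4.3 Lower Bound Lemmas

We use the notation of (1) and (2). After repeated points are merged, a call minimizes
$$\ell(t)=\tfrac12\sum_xw_x(f_t(x)-y_x)^2 .$$
Let $O_j\subseteq O$ be the face on which $t_*$ and all blocks after $j$ vanish. The *residual at level $j$* is the vector $r_x=w_x(y_x-f_t(x))$, where $t$ minimizes $\ell$ over $O_j$. By strict convexity in the fitted values, $r$ does not depend on the choice of minimizer. It also does not depend on $z$ or on later levels.

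Although $r$ depends on $G_j$, its negative correlations with the columns of $G_j$ behave as if it did not.

**Lemma 4.6.** *Fix a call and $G_1,\dots,G_{j-1}$. Let $g_1,\dots,g_m$ be the columns of $G_j$, let $r$ be the residual at level $j$, and let $\zeta_1,\dots,\zeta_m$ be independent standard Gaussians. For every $\nu>0$,*
$$\mathbb P\Big[\sum_i\langle r,g_i\rangle_-<\nu\|r\|\Big]\le\mathbb P\Big[\sum_i(\zeta_i)_-<\nu\Big].$$

*Proof.* To avoid dividing by zero, we first perturb the loss to $\ell(t)-\delta\sigma_j\langle\xi,t_j\rangle$, where $\delta>0$ and $\xi\in\mathbb R^m$ is an independent standard Gaussian vector. For $I\subseteq[m]$, let $r^I$ be the residual of the perturbed problem on the face $O_j^I$ of $O_j$ where $t_{j,i}=0$ for all $i\in I$. Put
$$a_i^I=\frac{\langle r^I,g_i\rangle+\delta\xi_i}{\sqrt{\|r^I\|^2+\delta^2}},\qquad a_i=a_i^{\emptyset}.$$
At a minimizer on $O_j^I$, the partial derivative in $t_{j,i}$ is a negative multiple of $a_i^I$. We claim that
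$$\{a_i<0\text{ for all }i\in I\}=\{a_i^I<0\text{ for all }i\in I\},\tag{3}$$
and that $r^\emptyset=r^I$ on this event.

Lowering a coordinate of $t_j$ preserves membership in $O_j$. On the left event, the derivatives in the coordinates $I$ are positive, so those coordinates vanish at the minimizer. That minimizer therefore also minimizes over $O_j^I$.

On the right event, take a minimizer on $O_j^I$. Every point of $O_j$ is a point of $O_j^I$ plus a nonnegative vector supported on the coordinates $I$, where the derivatives are positive. The first-order optimality condition therefore holds on all of $O_j$. This proves the claim.

The vector $r^I$ is independent of $(g_i,\xi_i)_{i\in I}$, so $(a_i^I)_{i\in I}$ are independent standard Gaussians. For $b\ge0$ let $\psi(a)=e^{-ba_-}-1$, which vanishes for $a\ge0$. By (3),
$$\mathbb E\,e^{-b\sum_i(a_i)_-}=\sum_{I\subseteq[m]}\mathbb E\prod_{i\in I}\psi(a_i^I)=\big(1+\mathbb E\psi(\zeta_1)\big)^m=\mathbb E\,e^{-b\sum_i(\zeta_i)_-}.$$
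Thus $\sum_i(a_i)_-$ has exactly the law of $\sum_i(\zeta_i)_-$.

As $\delta\to0$, compactness of $O_j$ and uniqueness of the residual give $r^\emptyset\to r$. The event in the lemma implies $r\ne0$, so on it $\sum_i(a_i)_-<\nu$ for all small $\delta$. Fatou's lemma finishes the proof. □

Put $\mu=\mathbb E(\zeta_1)_-=1/\sqrt{2\pi}$ and $\kappa=\min\{1/4,\lambda/\sqrt m\}$. A call *passes at level $j$* if
$$\sum_i\langle r,g_i\rangle_-\ge(\mu-\kappa)m\|r\|.$$

**Lemma 4.7 (Shielding).** *Fix $G_1,\dots,G_j$ and a call that passes at level $j$. With probability at least $1-1/(20K)$ over $z$ and the later levels, its minimizers over $O_j$ also minimize over $O$.*

*Proof.* By first-order optimality, it suffices to show that $\langle r,f_t\rangle$ has the same maximum on $O$ as on $O_j$. This is clear if $r=0$, so normalize $\|r\|=1$.

Let $Z_l$ be the sum of the coordinates of $G_l^\top r$, and let $P_l$ be the sum of their positive parts. For $l>j$ these coordinates are independent standard Gaussians. By Gaussian concentration and Markov's inequality, outside an event of probability $2Le^{-\lambda^2/2}+1/(40K)=1/(20K)$,
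$$Z_l\le\lambda\sqrt m\quad\text{and}\quad P_l\le\mu m+\lambda\sqrt m\quad\text{for all }l>j,\qquad r_z\le\sqrt{40K/n}.$$

Every $t\in O$ is the average of the vectors $\mathbb 1\{t>b\}\in O$ over $b\in[0,1]$. Each of these is either the all-ones vector, or equals one before some level $l$ and zero after it. Among vectors of the second kind, the largest value of $\langle r,f_t-1/4\rangle$ is
$$Y_l=\sum_{i<l}\sigma_iZ_i+\sigma_lP_l.$$
The value $Y_j$ is attained in $O_j$.

Take $l>j$ and put $a=\rho^{j-l}$. By (1), $\lambda\sqrt m\sum_{j<i\le l}\sigma_i=(1-a)\sigma_jm/20$. Since the call passes, $Z_j-P_j\le-(\mu-\kappa)m$. Hence
$$\frac{Y_l-Y_j}{\sigma_jm}\le-(\mu-\kappa)+\frac{1-a}{20}+a\mu=\kappa-(1-a)\Big(\mu-\frac1{20}\Big)\le0.$$
The last step uses $1-a\ge20\kappa/(1+20\kappa)\ge10\kappa/3$.

The value at the all-ones vector exceeds $Y_j$ by at most
$$-\sigma_jm\Big(\mu-\kappa-\frac1{20}\Big)+\frac{r_z}2\le-\frac{\sigma_Lm}{11}+\sqrt{10K/n}\le0.\qquad\square$$

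**Lemma 4.8.** *There is an absolute constant $c_0>0$ with the following property. Consider a learner with $N$ labels and $K$ selection calls in $T$ rounds, and suppose $Lm+1\le d$. Assume either that $m\ge16\lambda^2$, or that $m=1$ and every round has one call. If*
$$(N+Lm+\log n)\,KL\rho^{2L}\le c_0n,$$
*then the learner fails on some realizable instance. This holds even if it knows $\mathcal D$ and may request a fresh label at any point.*

*Proof.* **The instances.** Put $\Sigma^2=m\sum_l\sigma_l^2\le35^2KL\rho^{2L}/n$. Call $G=(G_1,\dots,G_L)$ *bounded* if
$$\sum_{l,i}\sigma_l|G_l(x,i)|\le1/100\quad\text{for every }x.$$
Each sum is a $\Sigma$-Lipschitz function of the Gaussian entries, with mean at most $\Sigma\sqrt{Lm}$. For small $c_0$, concentration and a union bound show that $G$ is bounded with probability at least $19/20$. In that case (2) satisfies Assumption 2.1, by Lemma 2.4.

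Let $\eta_0$ and $\eta_1$ be the members of $\mathcal F$ with $t_1=\dots=t_L=\mathbf 1$ and with $t_*=0$ and $t_*=1$, respectively. They agree off $z$. For bounded $G$, the values of $\eta_0$ lie in $[0.24,0.26]$, and $\eta_1(z)\ge0.74$. Both define realizable instances, and misclassifying $z$ costs at least $0.48/n>\epsilon$ in either.

The oracle returns $f_t$ for the lexicographically smallest minimizer $t$, reading the blocks in the order $t_*,t_L,\dots,t_1$. If some minimizer lies in $O_j$, this agrees with the same rule applied to $O_j$.

**A simulation.** At the start of each round, reveal new levels one at a time, until all calls of the round pass at the level $j$ just revealed. Answer them by minimizing over $O_j$ with the rule above. Abort if the levels run out. Answer a label request at $x$ with a Bernoulli variable whose mean is
$$\tfrac14+\sum_{l\text{ revealed}}\sigma_l(G_l\mathbf 1)(x),\quad\text{clipped to }[0.24,0.26].$$
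If the learner sees answers that no valid instance could produce, extend its behavior arbitrarily within its budgets. At all times, $z$ and the unrevealed levels are independent of the history.

Each revealed level ends the current round with conditional probability at least $2/5$. Indeed, if $m\ge16\lambda^2$, Lemma 4.6 and Gaussian concentration bound the probability that some call fails to pass by $Ke^{-\lambda^2/2}\le1/80$. If $m=1$ and there is one call, it passes with probability at least $\mathbb P[\zeta_1\le1/4-\mu]>2/5$. The expected number of revealed levels is therefore at most $5T/2=L/20$.

Each of the following bad events now has probability at most $1/20$.

- $G$ is not bounded.
- The simulation aborts.
- Some answer does not minimize over $O$. This follows from Lemma 4.7 and a union bound over the $K$ calls.
- The label of $z$ is requested. This has probability at most $N/n$.

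**Restoring the labels.** Modify the simulation so that labels have mean $\eta_0(x)$, clipped to the same interval. In the original simulation, given the history, the two unclipped means differ by a centered Gaussian of variance at most $\Sigma^2$. Clipping is $1$-Lipschitz, and Bernoulli laws with means $a,b\in[0.24,0.26]$ have relative entropy at most $6(a-b)^2$.

By the chain rule, the joint law of $G$, $z$ and the transcript in the original simulation has relative entropy at most $6N\Sigma^2$ with respect to the modified one. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/20$. So with probability at least $3/4$, no bad event occurs in the modified simulation.

**Conclusion.** When no bad event occurs, the modified simulation coincides with a real run on $\eta_0$. By averaging, there are a bounded $G$ and a point $z$ for which the real run avoids the label of $z$ with probability at least $3/4$.

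The runs on $\eta_0$ and $\eta_1$ use the same class and oracle, so they can be coupled to agree on this event, even if $\mathcal F$ is revealed afterwards. Their common output misclassifies $z$ in one of the two instances. The two failure probabilities thus sum to at least $3/4$, and one of them exceeds $1/3$. □

## References

[1] S. Aiyer, A. Ganju, K. Sridharan, and V. Sriraman. Online active learning beyond realizability via offline regression. Working paper, January 2025.

[2] I. Attias, S. Hanneke, and A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.

[3] I. Attias, S. Hanneke, and A. Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.

[4] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik*, 12:239–252, 1974.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

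[6] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.

[7] N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. In *ICML*, 2009.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[9] A. Ganju, S. Aiyer, V. Sriraman, and K. Sridharan. Active learning via regression beyond realizability. arXiv:2506.00316, 2025.

[10] A. Krishnamurthy, A. Agarwal, T.-K. Huang, H. Daumé III, and J. Langford. Active learning for cost-sensitive classification. *Journal of Machine Learning Research*, 20, 2019.

[11] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[12] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4):451–463, 1994.

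[13] D. Pollard. *Convergence of Stochastic Processes*. Springer, 1984.

[14] D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 47(3), 2022.

[15] Y. Zhu and R. Nowak. Efficient active learning with abstention. arXiv:2204.00043, 2022.
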